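# Lower Bounds for Generalized Gaussian Smoothing at Finite Spacing

Claude

*Autonomous unpublished manuscript*

## Abstract

Random search estimates a gradient from finite differences along random directions. Gao and Sener (2022) showed that, as the spacing of the differences tends to zero, Bernoulli directions give a smaller mean squared error (MSE) than Gaussian ones. We study the antithetic estimator at positive spacing, in the worst case over sample noise whose gradient has bounded variance. For the noise term of the MSE, the ranking is reversed.

For IID entries from a fixed symmetric distribution with unit variance and finite kurtosis, this term grows as the dimension $d$ times the Poincaré constant, which only the Gaussian minimizes. For Bernoulli entries it has order $d^{3/2}$. If each direction has at most $q$ distinct entry magnitudes, the best possible order is $d+d^{3/2}/q$, even with dependent entries.

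The same quantity governs optimization. Consider well-conditioned quadratics and $T$ antithetic pairs of evaluations, each centered in the unit ball, with a fresh sample per pair and unit measurement noise. Over all adaptive algorithms that use such directions, the minimax squared error is $\Theta(\min\{1,(d+d^{3/2}/q)/T\})$. Gaussian smoothing attains $O(d/T)$.

## 1. Introduction

A learning system is often available only as a black box that returns noisy values of its objective. A simulator, for instance, reports the reward of a policy under a given random seed, but no derivatives. Derivative-free optimization (DFO) works from these values alone. A standard method is Gaussian smoothing (GS), which takes finite differences along standard normal directions (Nesterov and Spokoiny, 2017).

Gao and Sener (2022) proposed choosing the distribution of the directions to minimize the MSE of the gradient estimate. For IID entries of unit variance, they computed the MSE in the limit where the spacing $c$ of the difference vanishes. It depends on the distribution only through the kurtosis $k$, and sample noise is amplified by the factor $d+k-1$. Random signs have the least kurtosis, so their Bernoulli smoothing (BeS) lowers this factor from $d+2$ to $d$.

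An algorithm must use a positive spacing, and measurement noise prevents it from using a very small one. We ask how far the choice of distribution can then improve on GS. We use the antithetic estimator and take the worst case over sample noise whose gradient has variance bounded at every point.

We first show that for a fixed symmetric IID distribution with finite kurtosis, the amplification factor divided by $d$ converges to the Poincaré constant. Every non-Gaussian choice therefore loses at leading order. BeS has a factor of order $d^{3/2}$, the largest order possible for such distributions.

We then drop independence. What limits BeS is that its entries take few values. With at most $q$ magnitudes per direction, the optimal factor is $\Theta(d+d^{3/2}/q)$. The lower bound comes from one noise function that is hard for all such directions, at all scales simultaneously.

Finally, we use this function to prove a tight query lower bound. It concerns well-conditioned quadratics, with two evaluations per sample, centers in the unit ball and unit measurement noise. The algorithm may adapt its directions, spacing and alphabet, and may process the answers in any way. In this model, sign directions need on the order of $\sqrt d$ times as many evaluations as GS. Matching GS up to a constant takes $\frac12\log_2 d\pm O(1)$ bits per entry, when each direction has one scale factor.

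## 2. Related work

**Choice of directions.** Sign directions go back to SPSA (Spall, 1992), for which Sadegh and Spall (1998) proved them asymptotically optimal. Gao and Sener (2022) minimize the MSE over IID entries, and Ma and Huang (2025) minimize the variance over dependent entries. These comparisons let the spacing vanish.

At positive spacing, Ohzeki (2026) computes the mean and variance of the sign estimator on Fourier modes. Kaya and Hashemi (2026) show that the mean update is always a gradient field only for spherically symmetric directions. The loss we find has a different cause, since it occurs on quadratics, where all unit-variance IID estimators are exactly unbiased.

**Two-point feedback.** Duchi et al. (2015) proved minimax lower bounds with unrestricted queries, and we use their hypercube testing method. Shamir (2017) showed that antithetic differences on the sphere have second moment $O(d)$ on Lipschitz functions. Akhavan et al. (2022) analyze an $\ell_1$-sphere estimator with a Poincaré inequality. To our knowledge, the cost of restricting the entries of the directions has not been determined before.

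**Concentration.** It is classical that a Lipschitz function on the Euclidean discrete cube can fluctuate by $d^{1/4}$ (Ledoux and Talagrand, 1991). The lower bound in Theorem 4.2 is a version of that example. Gozlan et al. (2015) derive the Poincaré inequality from dimension-free concentration through the central limit theorem, and Theorem 4.1(i) adapts their idea. The main new construction here is Lemma 4.4.

## 3. Preliminaries

We set up the estimator and isolate the part of its MSE that is caused by sample noise. Proofs are in Appendix A.

### 3.1 Notation

Let $d\ge2$. The objective $F:\mathbb R^d\to\mathbb R$ is observed through $f(x,\xi)=F(x)+n(x,\xi)$. The noise $n$ is *$s$-admissible* if it is jointly measurable, is $C^1$ in $x$, and satisfies
$$\mathbb E\,n(x,\xi)=0,\qquad \mathbb E\|\nabla n(x,\xi)\|^2\le s^2\qquad\text{for all }x.$$
This is the usual bounded-variance assumption of stochastic optimization. *Admissible* means $1$-admissible. We write $J\Phi$ for the Jacobian of a map $\Phi$ and $\|\cdot\|_F$ for the Frobenius norm.

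### 3.2 Generalized smoothing

Let $P$ be a distribution on $\mathbb R^d$ with $\mathbb E\|\epsilon\|^2=d$. Draw directions $\epsilon_1,\dots,\epsilon_L\sim P$ and samples $\xi_{li}$, $i\le N$, all independently. With spacing $c>0$ and scale $\sigma>0$, the antithetic estimator is
$$\hat g=\frac1{2cLN}\sum_{l,i}\big[f(\theta+c\sigma\epsilon_l,\xi_{li})-f(\theta-c\sigma\epsilon_l,\xi_{li})\big]\,\sigma\epsilon_l .$$
GS and BeS have $\sigma=1$, and their shrinkage versions have $\sigma<1$. For centered IID entries, Gao and Sener (2022) obtain the following MSE as $c\to0$:
$$\Big((\sigma^2-1)^2+\frac{\sigma^4}{L}(d+k-2)\Big)\|\nabla F(\theta)\|^2+\frac{\sigma^4}{LN}(d+k-1)\,\mathbb E\|\nabla n(\theta,\xi)\|^2. \tag{1}$$
They write the estimator with samples shared between directions, although (1) corresponds to fresh samples. Sharing adds a nonnegative term, so our MSE lower bounds hold in both cases.

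They obtain the same limit for forward differences. At positive spacing, however, smoothed versions of the noise $\pm\|x-\theta\|$ give forward differences a factor of at least $d^2$ for every $P$ (see Duchi et al., 2015). We therefore study the antithetic estimator.

### 3.3 MSE at finite spacing

Let $D(x)=\frac12[n(x,\xi)-n(-x,\xi)]$ be the odd part of the noise. Define the *noise factor*
$$V(P)=\sup_{n\text{ admissible}}\mathbb E\big[D(\epsilon)^2\|\epsilon\|^2\big].$$

**Lemma 3.1.** *Fix $F$, $\theta$, $c$ and $\sigma$, and let $\mathrm{MSE}_0$ be the MSE of $\hat g$ when $n=0$. The supremum of the MSE over $s$-admissible noise is*
$$\mathrm{MSE}_0+\frac{\sigma^4s^2}{LN}\,V(P).$$
*If $F$ is quadratic and the entries are centered and IID, then $\mathrm{MSE}_0$ is the first term of (1).*

Thus $V(P)$ takes the place of $d+k-1$. We also use
$$V_{\rm Lip}(P)=\sup\big\{\mathbb E[\varphi(\epsilon)^2\|\epsilon\|^2]:\ \varphi\text{ odd and 1-Lipschitz}\big\}.$$
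This is the worst second moment of a one-direction estimate on a noiseless 1-Lipschitz objective. We always have $V\ge V_{\rm Lip}$ and $V\ge d$ (Appendix A.1).

## 4. Limits of generalized smoothing

We determine the noise factor for IID entries, then for signs, and then for directions with few magnitudes. Proofs are in Appendix B.

### 4.1 IID entries

The Poincaré constant $C_P(\nu)$ of a distribution $\nu$ on $\mathbb R$ is the least $C$ such that
$$\operatorname{Var}_\nu h\le C\,\mathbb E_\nu[h'^2]\qquad\text{for all }h\in C^1.$$
It is infinite if there is no such $C$.

**Theorem 4.1.** *Let $\nu$ be symmetric, with variance $1$ and finite kurtosis $k$.*

*(i) As $d\to\infty$, both $V(\nu^{\otimes d})/d$ and $V_{\rm Lip}(\nu^{\otimes d})/d$ converge to $C_P(\nu)\in[1,\infty]$.*

*(ii) For every $d$, $\;V(\nu^{\otimes d})\le\frac52\,d\sqrt{k(d+k-1)}$.*

*(iii) For the Gaussian, $V\le d(d+2)/(d-1)$.*

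Only the Gaussian has $C_P=1$ (Borovkov and Utev, 1984). Moreover,
$$C_P(\nu)\ \ge\ 1+\frac{(k-3)^2}{9(k-1)}, \tag{2}$$
which is a consequence of the Stein discrepancy bound of Courtade et al. (2019). We include short proofs of both facts. Lowering the kurtosis therefore saves at most $2$ in the limiting factor, and costs a positive multiple of $d$ in the worst case.

For a quadratic objective with $N\|\nabla F(\theta)\|^2/s^2=o(d)$, it follows that any fixed non-Gaussian $\nu$ as above has a larger worst-case MSE than GS once $d$ is large. Shrinkage preserves this order. If $A$ is the MSE at $\sigma=1$ and $g=\nabla F(\theta)\neq0$, the best $\sigma$ gives $\|g\|^2A/(\|g\|^2+A)$, which increases with $A$.

### 4.2 Bernoulli smoothing

Let $S_d$ be a sum of $d$ independent random signs, so that $\mathbb E|S_d|\sim\sqrt{2d/\pi}$.

**Theorem 4.2.** *Every distribution $P$ on $\{\pm1\}^d$ satisfies $V(P)\ge V_{\rm Lip}(P)\ge d\,\mathbb E|S_d|$. For BeS,*
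$$V_{\rm Lip}\le d\,(\mathbb E|S_d|+1)\qquad\text{and}\qquad V\le\tfrac52d^{3/2}.$$

Since $\mathbb E|S_d|\ge15/8$ for $d\ge5$, BeS has a larger noise factor than GS in every such dimension. At $d=100$, the limit (1) gives $100$ for BeS and $102$ for GS. The worst-case factors are at least $795$ for BeS and at most $104$ for GS.

The next result shows how small the spacing must be for BeS to avoid this loss. Suppose that $\sigma=1$ and that each $\nabla n(\cdot,\xi)$ is $\mu$-Lipschitz. Lemma 3.1 then holds with $V$ replaced by $V_\lambda$, where $\lambda=\mu c/s$ and the supremum defining $V_\lambda$ is restricted to noise with $\lambda$-Lipschitz gradients.

**Proposition 4.3.** *For BeS, $V_\lambda=\Theta\big(d+\min\{\lambda^2d^2,d^{3/2}\}\big)$, with absolute constants.*

The factor starts to exceed order $d$ at $c\asymp s/(\mu\sqrt d)$, and reaches order $d^{3/2}$ at $c\asymp s/(\mu d^{1/4})$. Taking $F=\frac\mu2\|x\|^2$ shows that this happens even when every sample $f(\cdot,\xi)$ is convex and smooth.

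### 4.3 Directions with few magnitudes

For an integer $q\ge1$, let $X_q$ be the set of vectors whose entries have at most $q$ distinct nonzero absolute values. The values may differ from one vector to another. Multiples of sign vectors lie in $X_1$, and multiples of vectors with $b$-bit entries lie in $X_{2^b}$. Put
$$\Lambda_q=\max\{1,\sqrt d/q\},\qquad \gamma=1/23400 .$$

**Lemma 4.4.** *There is an odd Lipschitz map $\Phi:\mathbb R^d\to\mathbb R^d$ with $\|J\Phi\|_F\le1$ almost everywhere and*
$$\|\Phi(x)\|^2\ge\gamma\Lambda_q\,\|x\|^2/d\qquad\text{for all }x\in X_q .$$

The identity map has squared Frobenius norm $d$. We replace it by a staircase that is flat wherever many entries of $x$ cluster, and rises through the gaps between clusters. This reduces the squared Frobenius norm to $O(q\sqrt d)$ almost everywhere. A vector in $X_q$ has few clusters, so it keeps a constant fraction of its length.

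For the matching upper bound, let $\nu_q$ be uniform on $\{\pm\tau,\pm3\tau,\dots,\pm(2q-1)\tau\}$, where $\tau^2=3/(4q^2-1)$. It has variance $1$, and $\nu_1$ gives BeS.

**Theorem 4.5.** *Every distribution $P$ on $X_q$ with $\mathbb E\|\epsilon\|^2=d$ satisfies $V(P)\ge\gamma\,d\Lambda_q$. Conversely, $V(\nu_q^{\otimes d})\le21\,d\Lambda_q$.*

Table 1 summarizes the results.

**Table 1.** Amplification of sample noise by the antithetic estimator.

| Directions | Limit $c\to0$ for fixed noise | Worst case at any $c>0$ |
|---|---|---|
| GS | $d+2$ | $d+O(1)$ |
| IID, fixed symmetric $\nu$ with $C_P(\nu)<\infty$ | $d+k-1$ | $(C_P(\nu)+o(1))\,d$ |
| BeS | $d$ | $\Theta(d^{3/2})$ |
| IID $\nu_q$, optimal in order on $X_q$ | $d+O(1)$ | $\Theta(d+d^{3/2}/q)$ |

## 5. Query complexity

An MSE bound for one estimator leaves open whether tuning or post-processing can recover the loss. We now rule this out in a two-point model. The proof is in Appendix C.

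### 5.1 A bound for all adaptive algorithms

An instance consists of an admissible noise $n$ and a quadratic $F$ with $I\preceq\nabla^2F\preceq2I$, whose minimizer $\theta^\star$ lies in the unit ball $\mathbb B$. In each of $T$ rounds, the algorithm chooses a center $\theta\in\mathbb B$ and a displacement $u\in X_q$ of any length. It receives
$$Y_\pm=f(\theta\pm u,\xi)+z_\pm ,$$
where $\xi$ is a fresh sample and $z_+,z_-$ are fresh independent $\mathcal N(0,1)$ measurement errors. The choices may be randomized and may depend on the whole past. The output $\hat\theta$ is arbitrary.

Let $R_T(q)$ be the infimum over algorithms of the supremum over instances of $\mathbb E\|\hat\theta-\theta^\star\|^2$.

**Theorem 5.1.** *For all $d\ge2$ and $q,T\ge1$,*
$$\frac14\min\Big\{1,\frac{\gamma\,d\Lambda_q}{80\,T}\Big\}\ \le\ R_T(q)\ \le\ \min\Big\{1,\frac{54\,d\Lambda_q}{T}\Big\}.$$
*The lower bound holds with $\nabla^2F=I$ and a single smooth noise that depends only on $d$ and $q$ and is known to the algorithm. The error $54\,d\Lambda_q/T$ is achieved by projected SGD with IID $\nu_q$ directions. With Gaussian directions, the same algorithm has error at most $54\,d/T$.*

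To reach a small squared error $\delta$ in this model, every method with sign directions needs $\Omega(d^{3/2}/\delta)$ evaluations, while GS needs $O(d/\delta)$. This covers antithetic BeS, BeS-shrinkage and Hadamard directions, under any schedule of learning rates and spacings.

### 5.2 Discussion

These are worst-case results, and they are consistent with (1), which fixes the noise before letting $c\to0$. They do not predict which method performs better on a particular benchmark. We have not optimized $\gamma$.

The proof of Theorem 5.1 uses three features of the model. Measurement noise makes very short displacements uninformative. The centers stay in a bounded set, although the evaluated points need not. Each sample is evaluated only twice. We make no claim about query complexity without these conditions, and extending the bound to many evaluations per sample is a natural next step.

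## 6. Conclusion

At positive spacing, the worst-case noise factor of antithetic smoothing with symmetric IID entries is governed by the Poincaré constant, and the Gaussian is the unique asymptotic optimum among fixed distributions with finite kurtosis. Restricting directions to $q$ magnitudes costs a factor of order $\max\{1,\sqrt d/q\}$. In the model of Section 5, no adaptive algorithm avoids that cost.

## References

Akhavan, A., Chzhen, E., Pontil, M., and Tsybakov, A. B. A gradient estimator via L1-randomization for online zero-order optimization with two point feedback. *NeurIPS*, 2022.

Borovkov, A. A. and Utev, S. A. On an inequality and a related characterization of the normal distribution. *Theory Probab. Appl.*, 28, 1984.

Courtade, T. A., Fathi, M., and Pananjady, A. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 55, 2019.

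Duchi, J. C., Jordan, M. I., Wainwright, M. J., and Wibisono, A. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inf. Theory*, 61, 2015.

Gao, K. and Sener, O. Generalizing Gaussian smoothing for random search. *ICML*, 2022. arXiv:2211.14721.

Gozlan, N., Roberto, C., and Samson, P.-M. From dimension free concentration to the Poincaré inequality. *Calc. Var. PDE*, 52, 2015.

Kaya, E. C. and Hashemi, A. EGGROLL, unrolled: understanding and improving low-rank evolution strategies at scale. arXiv:2609.10980, 2026.

Kleitman, D. J. On a combinatorial conjecture of Erdős. *J. Combin. Theory*, 1, 1966.

Lasry, J.-M. and Lions, P.-L. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 1986.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Ma, S. and Huang, H. Revisiting zeroth-order optimization: minimum-variance two-point estimators and directionally aligned perturbations. arXiv:2510.19975, 2025.

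Nesterov, Y. and Spokoiny, V. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 17, 2017.

Ohzeki, M. Simultaneous perturbation as a spectral filter for parametrized quantum circuits. arXiv:2610.00201, 2026.

Sadegh, P. and Spall, J. C. Optimal random perturbations for stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Autom. Control*, 43, 1998.

Shamir, O. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 18, 2017.

Spall, J. C. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Autom. Control*, 37, 1992.

## A. Proofs for Section 3

### A.1 Two basic facts

If $n$ is admissible, so is its odd part $D$, because $\nabla D(x)=\frac12[\nabla n(x,\xi)+\nabla n(-x,\xi)]$. Integrating along a segment and applying Cauchy–Schwarz gives
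$$\mathbb E_\xi(D(x)-D(y))^2\le\|x-y\|^2,\qquad \mathbb E_\xi D(x)^2\le\|x\|^2. \tag{3}$$

Next, let $\Phi:\mathbb R^d\to\mathbb R^m$ be odd and Lipschitz, with $\|J\Phi\|_F\le1$ almost everywhere. Let $\Phi_r$ be its convolution with a smooth even probability density supported in the ball of radius $r$. Then $\Phi_r$ is smooth and odd, $\|J\Phi_r\|_F\le1$ everywhere, and $\|\Phi_r-\Phi\|\le r$. Hence
$$n(x,\xi)=\langle\xi,\Phi_r(x)\rangle,\qquad\xi\sim\mathcal N(0,I_m), \tag{4}$$
is admissible. Letting $r\to0$ and using Fatou's lemma,
$$V(P)\ge\mathbb E\big[\|\Phi(\epsilon)\|^2\|\epsilon\|^2\big]. \tag{5}$$
The case $m=1$ gives $V\ge V_{\rm Lip}$. The map $\Phi(x)=x/\sqrt d$ gives $V\ge\mathbb E\|\epsilon\|^4/d\ge d$.

### A.2 Proof of Lemma 3.1

The change of variables $\tilde n(x,\xi)=n(\theta+c\sigma x,\xi)/(c\sigma s)$ is a bijection from $s$-admissible noise to admissible noise. It multiplies the Lipschitz constant of the gradient by $c\sigma/s$. Let $D$ be the odd part of $\tilde n$, and let $\hat g_0$ be the noiseless estimate. Then
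$$\hat g=\hat g_0+\frac{\sigma^2s}{LN}\sum_{l,i}D(\epsilon_l,\xi_{li})\,\epsilon_l .$$
Given the directions, $\hat g_0$ is fixed and the summands are independent and centered. So the MSE equals
$$\mathrm{MSE}_0+\frac{\sigma^4s^2}{LN}\mathbb E[D(\epsilon)^2\|\epsilon\|^2],$$
and we take the supremum. If samples are shared between directions, the additional cross terms are positive multiples of $\mathbb E_\xi\|\mathbb E_\epsilon[D(\epsilon)\epsilon]\|^2\ge0$.

For quadratic $F$ and $g=\nabla F(\theta)$, we have $\hat g_0=\frac{\sigma^2}{L}\sum_l\epsilon_l\epsilon_l^\top g$ exactly. For centered IID entries, $\mathbb E\,\epsilon\epsilon^\top=I$ and $\mathbb E[\|\epsilon\|^2\epsilon\epsilon^\top]=(d+k-1)I$. These give the first term of (1). ∎

## B. Proofs for Section 4

We start with a lemma used in several upper bounds.

**Lemma B.1.** *(a) Let $(X,\tilde X)$ be independent of $\xi$. Suppose the entries of $\tilde X$ are independent and symmetric, with Poincaré constants at most $C$. For admissible noise,*
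$$\big(\mathbb E D(X)^2\big)^{1/2}\le\sqrt C+\big(\mathbb E\|X-\tilde X\|^2\big)^{1/2}.$$
*(b) A distribution on $[-a,a]$ that dominates $p$ times the uniform distribution on $[-a,a]$ has Poincaré constant at most $a^2/p$.*

*Proof.* (a) For almost every $\xi$, the variable $D(\tilde X)$ is square integrable by (3), and it is centered because $D$ is odd. By the Efron–Stein inequality, its variance is at most the sum of the expected variances in each coordinate. Therefore $\mathbb ED(\tilde X)^2\le C\,\mathbb E\|\nabla D(\tilde X)\|^2\le C$. Now use (3) and the triangle inequality in $L^2$.

(b) A variance is at most a quarter of the squared range, so
$$\operatorname{Var}h\le\frac14\Big(\int_{-a}^a|h'|\Big)^2\le a^2\cdot\frac1{2a}\int_{-a}^ah'^2\le\frac{a^2}p\,\mathbb E h'^2.\qquad∎$$

### B.1 Proof of Theorem 4.1

**Upper bound in (i).** Assume $C_P(\nu)<\infty$. Lemma B.1(a) with $\tilde X=X=\epsilon$ gives $\mathbb ED(\epsilon)^2\le C_P(\nu)$.

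Fix $\delta>0$ and put $Z=\|\epsilon\|^2-d$. Then $\|\epsilon\|^2\le(1+\delta)d+Z\mathbf 1\{Z>\delta d\}$. On the event $Z>\delta d$, (3) gives $\mathbb E_\xi D(\epsilon)^2\le Z+d\le(1+1/\delta)Z$. Hence
$$V\le(1+\delta)\,d\,C_P(\nu)+(1+1/\delta)\,\mathbb E\big[Z^2\mathbf 1\{Z>\delta d\}\big].$$
The variable $Z/\sqrt d$ converges in distribution to $\mathcal N(0,k-1)$, and its second moment is always $k-1$. So $Z^2/d$ is uniformly integrable, and the last expectation is $o(d)$. Letting $\delta\to0$ gives $\limsup V/d\le C_P(\nu)$.

**Reduction to odd test functions.** It suffices to test the Poincaré inequality on functions $h$ whose derivative is smooth and compactly supported. The general case follows by cutting off and mollifying $h'$, and applying Fatou's lemma to $\operatorname{Var}h=\frac12\mathbb E(h(X)-h(X'))^2$, where $X,X'$ are independent with law $\nu$.

Given such an $h$, let $g$ be the odd function with
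$$g'(x)=\sqrt{\tfrac12\big(h'(x)^2+h'(-x)^2\big)}.$$
Then $g'$ is even, Lipschitz and compactly supported. Minkowski's inequality gives
$$\tfrac12\big[(h(x)-h(0))^2+(h(-x)-h(0))^2\big]\le g(x)^2.$$
By symmetry of $\nu$, we get $\mathbb Eg^2\ge\operatorname{Var}h$ and $\mathbb Eg'^2=\mathbb Eh'^2$.

**Lower bound in (i).** Let $a_0=(\mathbb Eg'^2)^{1/2}$, and fix $a>a_0$ and $R>0$. Let $\psi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ near $a_0$, and zero on $[a,\infty)$. Let $\chi_R$ clip its argument to $[-R,R]$. Define
$$m(x)=\Big(\frac1d\sum_jg'(x_j)^2\Big)^{1/2},\qquad\varphi(x)=\psi(m(x))\,\chi_R\Big(\frac1{\sqrt d}\sum_jg(x_j)\Big).$$
The function $\varphi$ is odd. Since $m$ has Lipschitz constant at most $\operatorname{Lip}(g')/\sqrt d$, almost everywhere
$$\|\nabla\varphi\|\le\psi(m)\,m+R\operatorname{Lip}(\psi)\operatorname{Lip}(g')/\sqrt d\le a+o(1).$$
By the law of large numbers, $m(\epsilon)\to a_0$ and $\|\epsilon\|^2/d\to1$ in probability. The central limit theorem and Fatou's lemma give
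$$\liminf_d V_{\rm Lip}/d\ge\mathbb E\chi_R(G)^2/a^2,\qquad G\sim\mathcal N(0,\mathbb Eg^2).$$
Let $R\to\infty$ and $a\downarrow a_0$, and take the supremum over $h$. This yields $\liminf V_{\rm Lip}/d\ge C_P(\nu)$, including when $C_P(\nu)=\infty$. Since $V\ge V_{\rm Lip}$, part (i) follows.

**Part (ii).** Condition on the magnitudes $a_j=|\epsilon_j|$. The signs remain independent and uniform. Put $C=(\sum_ja_j^4)^{1/2}$, which we may assume is positive.

Independently for each $j$, with probability $p_j=a_j^2/C\le1$, multiply $\epsilon_j$ by a uniform variable on $[0,1]$. Call the result $\tilde X$. By Lemma B.1(b), its entries have Poincaré constants at most $C$. The expected squared displacement is $\sum_jp_ja_j^2/3=C/3$. Lemma B.1(a) gives
$$\mathbb E[D(\epsilon)^2\mid a]\le(1+3^{-1/2})^2C\le\tfrac52C.$$
By Cauchy–Schwarz,
$$V\le\tfrac52\big(\mathbb E\|\epsilon\|^4\big)^{1/2}\big(\mathbb EC^2\big)^{1/2}=\tfrac52\sqrt{d(d+k-1)}\,\sqrt{kd}.$$

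**Part (iii).** Given $\|\epsilon\|=R$, a Gaussian vector is uniform on the sphere of radius $R$, whose Poincaré constant is $R^2/(d-1)$. The odd function $D$ has mean zero there. Hence $V\le\mathbb E\|\epsilon\|^4/(d-1)=d(d+2)/(d-1)$. ∎

**Inequality (2) and uniqueness of the Gaussian.** Assume $C_P<\infty$ and let $X\sim\nu$. Then
$$(\mathbb E[Xh(X)])^2\le\operatorname{Var}h\le C_P\,\mathbb Eh'^2.$$
Taking $h(x)=x+t(x^3/3-x)$ gives
$$C_P\ge\frac{(1+t(k-3)/3)^2}{1+t^2(k-1)}.$$
The supremum over $t$ is the right side of (2), which is infinite when $k=1$.

If $C_P=1$, take $h=x+t\phi$ with $\phi$ smooth and compactly supported, and let $t\to0$ from both sides. We get $\mathbb E[X\phi(X)]=\mathbb E\phi'(X)$, which is Stein's characterization of $\mathcal N(0,1)$. Conversely, the Gaussian has $C_P=1$ by parts (i) and (iii).

### B.2 Proof of Theorem 4.2

Write $H(x,y)$ for Hamming distance, so that $\|x-y\|^2=4H(x,y)$ on $\{\pm1\}^d$.

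**Lower bound.** The function $\omega(t)=\operatorname{sgn}(t)\sqrt{|t|}$ satisfies $|\omega(t)-\omega(t')|^2\le2|t-t'|$. For $v\in\{\pm1\}^d$, put $\varphi_v(x)=\omega(\langle v,x\rangle)$. On the cube,
$$|\varphi_v(x)-\varphi_v(y)|^2\le4H(x,y)=\|x-y\|^2 .$$
Extend this restriction to a bounded 1-Lipschitz function on $\mathbb R^d$, by McShane's extension and clipping, and take the odd part. The values on the cube do not change.

For each $x$ in the cube, the average of $\varphi_v(x)^2$ over uniform $v$ is $\mathbb E|S_d|$. So for any $P$, some $v$ has $\mathbb E_P\varphi_v^2\ge\mathbb E|S_d|$. Since $\|\epsilon\|^2=d$, the lower bound follows.

**Upper bound.** We use the theorem of Kleitman (1966): a subset of the cube with Hamming diameter at most $2r<d$ has at most $\sum_{i\le r}\binom di$ points. Its uniform measure is therefore at most $\Pr(S_d\ge d-2r)$.

Let $\varphi$ be odd and 1-Lipschitz, and let $A_j=\{x\in\{\pm1\}^d:\varphi(x)>\sqrt{j-1}\}$. For $x,y\in A_j$,
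$$2\sqrt{j-1}<\varphi(x)-\varphi(-y)\le2\sqrt{d-H(x,y)}.$$
So $A_j$ has diameter at most $d-j$, and it is empty for $j>d$. For $2\le j\le d$, choose $2r\in\{d-j,d-j+1\}$. Then
$$\Pr(\varphi^2>j-1)=2\Pr(A_j)\le\Pr(|S_d|\ge j-1).$$
Summing gives $\mathbb E\varphi^2\le\sum_{j\ge1}\Pr(\varphi^2>j-1)\le1+\mathbb E|S_d|$. The bound on $V$ is Theorem 4.1(ii) with $k=1$. ∎

### B.3 Proof of Proposition 4.3

**Upper bound.** Half the increment of $D$ along the $j$th edge of the cube at $\epsilon$ is the average of $\partial_jD$ over that edge. This average is within $\lambda$ of $\partial_jD(\epsilon)$. The Efron–Stein inequality gives
$$\mathbb ED(\epsilon)^2\le\sum_j\mathbb E\big(|\partial_jD(\epsilon)|+\lambda\big)^2\le2+2\lambda^2d.$$
With Theorem 4.2, we get $V_\lambda\le\min\{2d+2\lambda^2d^2,\frac52d^{3/2}\}$.

**Lower bound.** Linear noise gives $V_\lambda\ge d$. For the other term we use the regularization of Lasry and Lions (1986). For every bounded 1-Lipschitz function on $\mathbb R^d$ and every $\lambda_0>0$, it gives a 1-Lipschitz function with $\lambda_0$-Lipschitz gradient, within uniform distance $1/\lambda_0$.

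Apply this to the extension of $\varphi_v$ with $\lambda_0=4d^{-1/4}$, and let $\tilde\varphi$ be the odd part of the result. Khintchine's inequality $\mathbb E|S_d|\ge\sqrt{d/2}$ gives
$$(\mathbb E\tilde\varphi(\epsilon)^2)^{1/2}\ge(2^{-1/4}-\tfrac14)\,d^{1/4}\ge\tfrac12d^{1/4}.$$
For a random sign $\xi$, the noise $\xi\min\{1,\lambda/\lambda_0\}\,\tilde\varphi$ is admissible and has $\lambda$-Lipschitz gradient. Hence $V_\lambda\ge\min\{d^{3/2}/4,\ \lambda^2d^2/64\}$. ∎

### B.4 Proof of Lemma 4.4

If $q\ge\sqrt d$, take $\Phi(x)=x/\sqrt d$. Otherwise, we construct an odd Lipschitz map $\Pi$ with
$$\|J\Pi\|_F^2\le2600\,q\sqrt d\quad\text{a.e.},\qquad\|\Pi(x)\|\ge\|x\|/3\quad\text{on }X_q. \tag{6}$$
Then $\Phi=\Pi/(2600\,q\sqrt d)^{1/2}$ proves the lemma.

**Construction.** Let $\delta=1/(12q)$. For $m\in\mathbb Z$, put $t_m=(1+\delta)^m$ and $I_m=[t_m,t_{m+1}]$, an interval of length $\delta t_m$. Define two scalar functions, which act on vectors entrywise.

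- The ramp $h_m(t)$ is $\operatorname{sgn}(t)$ times the length of $I_m\cap[0,|t|]$. Thus $\sum_mh_m(t)=t$ and $\sum_m|h_m(t)|=|t|$.
- The bump $\beta_m(t)$ is even and continuous. It equals $1$ for $|t|\in I_m$, vanishes for $|t|\notin(t_{m-1},t_{m+2})$, and is linear in between. Its Lipschitz constant is at most $2/(\delta t_m)$.

For $x\ne0$, let $\rho=\|x\|$ and $r_m(x)=\|\beta_m(x)\|$. Then $r_m^2$ is at least the number of entries with $|x_j|\in I_m$. With $\psi(t)=\min\{1,(t-1)_+\}$, define
$$w_m(x)=\psi\Big(\frac{8\sqrt d\,t_m}{\rho}\Big)\Big(1-r_m(x)\sqrt{t_m/\rho}\Big)_+,\qquad\Pi(x)=\sum_mw_m(x)\,h_m(x),$$
and set $\Pi(0)=0$.

The weights are even and lie in $[0,1]$, so $\Pi$ is odd and $\|\Pi(x)\|\le\|x\|$. Only indices with $\rho/(8\sqrt d)<t_m<\rho$ contribute. Hence $\Pi$ is locally Lipschitz away from $0$ and continuous at $0$. The Jacobian bound below then makes it globally Lipschitz.

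**The Jacobian.** Let $\mathcal M=\{m:t_m\ge\rho/(8\sqrt d)\}$. Summing a geometric series,
$$\sum_{m\in\mathcal M}\frac{\rho}{t_m}\le8\sqrt d\,(1+1/\delta)\le104\,q\sqrt d=:K. \tag{7}$$
At almost every $x$, no $|x_j|$ is zero or an endpoint of an interval $I_m$, and the chain rule gives
$$\nabla w_m=a_m\nabla r_m+b_m\,x/\rho,\qquad|a_m|\le\sqrt{t_m/\rho},\qquad|b_m|\le3/\rho,$$
with $a_m=b_m=0$ for $m\notin\mathcal M$. In the bound on $b_m$, the first factor of $w_m$ contributes at most $2/\rho$, since $\psi'$ is supported on $[1,2]$. The second contributes at most $1/(2\rho)$, since it vanishes unless $r_m\sqrt{t_m/\rho}\le1$.

Write $J\Pi=A_1+A_2+A_3$, where
$$A_1=\sum_mw_m\,Jh_m,\qquad A_2=\sum_ma_m\,h_m(x)\nabla r_m^\top,\qquad A_3=\Big(\sum_mb_mh_m(x)\Big)\frac{x^\top}{\rho}.$$

The matrix $A_1$ is diagonal, and its $j$th entry is $w_m$ for the interval $I_m$ containing $|x_j|$. If $w_m>0$, then $m\in\mathcal M$ and $I_m$ contains at most $r_m^2\le\rho/t_m$ of the numbers $|x_j|$. By (7), $\|A_1\|_F^2\le K$.

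For $A_2$, at most $\rho^2/t_m^2$ entries of $x$ exceed $t_m$ in absolute value, so $\|h_m(x)\|\le\delta\rho$. Also $\|\nabla r_m\|\le2/(\delta t_m)$. For each $j$, the derivative $\partial_jr_m$ is nonzero for at most three values of $m$. Applying Cauchy–Schwarz to each column,
$$\|A_2\|_F^2\le3\sum_{m\in\mathcal M}\frac{t_m}{\rho}\cdot\delta^2\rho^2\cdot\frac4{\delta^2t_m^2}=12\sum_{m\in\mathcal M}\frac\rho{t_m}\le12K .$$

For $A_3$, the $j$th entry of $\sum_mb_mh_m(x)$ has absolute value at most $3|x_j|/\rho$. So $\|A_3\|_F\le3$.

Since $K\ge104$, we conclude that $\|J\Pi\|_F\le(1+\sqrt{12})\sqrt K+3\le5\sqrt K$. This is the first half of (6).

**Length on $X_q$.** Let $x\in X_q\setminus\{0\}$. We have
$$x_j-\Pi_j(x)=\sum_m(1-w_m)h_m(x_j),$$
and $w_m=1$ unless $r_m>0$ or $t_m<\rho/(4\sqrt d)$.

There are at most $3q$ indices with $r_m>0$. Each contributes at most $\delta|x_j|$, because $|h_m(x_j)|\le\delta t_m$ and $h_m(x_j)=0$ unless $t_m<|x_j|$. The intervals with $t_m<\rho/(4\sqrt d)$ have total length at most $(1+\delta)\rho/(4\sqrt d)\le\rho/(3\sqrt d)$. Therefore
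$$|x_j-\Pi_j(x)|\le\frac{|x_j|}4+\frac{\rho}{3\sqrt d}.$$
It follows that $\|x-\Pi(x)\|\le7\rho/12$, so $\|\Pi(x)\|\ge\rho/3$. ∎

### B.5 Proof of Theorem 4.5

By (5) and Lemma 4.4,
$$V(P)\ge\gamma\Lambda_q\,\mathbb E\|\epsilon\|^4/d\ge\gamma\,d\Lambda_q.$$

For the upper bound, let $\epsilon\sim\nu_q^{\otimes d}$ and $p=1/\Lambda_q$. Independently for each entry, with probability $p$, add a uniform variable on $[-\tau,\tau]$. Each entry of the resulting vector $\tilde X$ has distribution
$$(1-p)\,\nu_q+p\,\mathrm{Unif}[-2q\tau,2q\tau].$$
Since $(2q\tau)^2\le4$, Lemma B.1(b) bounds its Poincaré constant by $4\Lambda_q$. Using $d/q^2\le\Lambda_q^2$, we also have
$$\mathbb E\|\epsilon-\tilde X\|^2=\frac{dp}{4q^2-1}\le\frac{\Lambda_q}3 .$$
Lemma B.1(a) gives $\mathbb ED(\epsilon)^2\le(2+3^{-1/2})^2\Lambda_q\le7\Lambda_q$. Every entry satisfies $\epsilon_j^2\le3$, so $V\le21\,d\Lambda_q$. ∎

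## C. Proof of Theorem 5.1

### C.1 Lower bound

**The instances.** Let $\Phi$ be the map of Lemma 4.4, and use the noise (4) with $r=1$. For $v\in\{\pm1\}^d$, let
$$F_v(x)=\tfrac12\|x-\alpha v\|^2,\qquad\alpha^2=\min\Big\{\frac1d,\ \frac{\gamma\Lambda_q}{80\,T}\Big\}.$$
The minimizer $\alpha v$ lies in $\mathbb B$.

**One query.** Fix $\theta\in\mathbb B$ and $u\in X_q$. The answer is equivalent to the pair
$$\tfrac12(Y_+-Y_-)=\langle\theta-\alpha v,u\rangle+\langle\xi,a\rangle+z',$$
$$\tfrac12(Y_++Y_-)=\tfrac12\|\theta-\alpha v\|^2+\tfrac12\|u\|^2+\langle\xi,b\rangle+z''.$$
Here $z',z''$ are independent $\mathcal N(0,\frac12)$ variables. Because $\Phi_1$ is odd,
$$a=\tfrac12[\Phi_1(u+\theta)+\Phi_1(u-\theta)],\qquad b=\tfrac12[\Phi_1(u+\theta)-\Phi_1(u-\theta)].$$
The map $\Phi_1$ is 1-Lipschitz and within distance $1$ of $\Phi$. So $\|b\|\le1$ and $\|a-\Phi(u)\|\le2$.

The pair is Gaussian, and its covariance $\Sigma$ does not depend on $v$. For real $y_1,y_2$, we have $\|y_1a\|^2\le5\|y_1a+y_2b\|^2+\frac54\|y_2b\|^2$. Therefore
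$$y^\top\Sigma y=\|y_1a+y_2b\|^2+\tfrac12(y_1^2+y_2^2)\ \ge\ W y_1^2+\tfrac14y_2^2,\qquad W=\tfrac15\|a\|^2+\tfrac12 .$$
Moreover, $\|\Phi(u)\|^2\le2\|a\|^2+8\le16W$. Lemma 4.4 now gives
$$\frac{\|u\|^2}{W}\le\frac{16\,d}{\gamma\Lambda_q}. \tag{8}$$

Let $v^j$ be $v$ with its $j$th sign flipped. Passing from $v$ to $v^j$ shifts the mean of the pair by $2\alpha v_j(u_j,\theta_j)$. The Kullback–Leibler divergence between the two answers is therefore at most $2\alpha^2(u_j^2/W+4\theta_j^2)$. By (8), the sum of these divergences over $j$ is at most
$$2\alpha^2\Big(\frac{16\,d}{\gamma\Lambda_q}+4\Big)\le\frac{40\,\alpha^2d}{\gamma\Lambda_q}. \tag{9}$$

**All queries.** Let $\mathbb P_v$ be the law of the transcript under $F_v$, including the algorithm's randomness. The bound (9) holds for every permitted query. The chain rule for divergence therefore gives, for every $v$,
$$\frac1d\sum_j\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^j})\le\frac{40\,\alpha^2T}{\gamma\Lambda_q}\le\frac12 .$$
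By Pinsker's and Jensen's inequalities, $\frac1d\sum_j\mathrm{TV}(\mathbb P_v,\mathbb P_{v^j})\le\frac12$.

We finish with Assouad's argument. Draw $v$ uniformly, and let $\hat v_j$ be the sign of $\hat\theta_j$, with ties broken arbitrarily. Pairing $v$ with $v^j$ gives
$$\Pr(\hat v_j\ne v_j)\ge\tfrac12\big(1-\mathbb E_v\mathrm{TV}(\mathbb P_v,\mathbb P_{v^j})\big).$$
Each wrong sign contributes at least $\alpha^2$ to the squared error. Hence $\mathbb E\|\hat\theta-\alpha v\|^2\ge\alpha^2d/4$, which is the claimed lower bound.

### C.2 Upper bound

The output $0$ has squared error at most $1$. For the other bound, start at $\theta_1=0$. In round $t$, query the center $\theta_t$ with displacement $\epsilon_t\sim\nu_q^{\otimes d}$, and set
$$\hat g_t=\tfrac12(Y_+-Y_-)\,\epsilon_t,\qquad\theta_{t+1}=\operatorname{Proj}_{\mathbb B}\Big(\theta_t-\frac{\hat g_t}{t+1}\Big).$$
The estimate is unbiased because $F$ is quadratic. We have $k\le3$, and $\|\nabla F\|\le4$ on $\mathbb B$. By the computation in Appendix A.2 and Theorem 4.5,
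$$\mathbb E\|\hat g_t\|^2\le16(d+2)+V+\frac d2\le54\,d\Lambda_q=:G .$$

Let $e_t=\mathbb E\|\theta_t-\theta^\star\|^2$. Projection is nonexpansive and $F$ is 1-strongly convex, so the standard SGD recursion holds:
$$e_{t+1}\le\Big(1-\frac2{t+1}\Big)e_t+\frac{G}{(t+1)^2}.$$
Since $e_1\le G$, induction gives $e_t\le G/t$. The output $\theta_{T+1}$ therefore has error at most $G/T$.

For Gaussian directions, Theorem 4.1(iii) gives $V\le4d$, and the same argument applies with $G=54\,d$. ∎
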